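# Online Classification against Non-Clairvoyant Malicious Manipulation and Feedback Delay: A Golden-Ratio Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—An attacker needs time to observe a classifier, and a classifier needs time to obtain true labels. We study how these two delays determine the achievable classification error when the attack is an arbitrary, unknown, time-invariant function of the observed model. If the attacker sees the current model, even threshold classifiers cannot be learned. We show that if it is one round late, every class of finite VC dimension can be learned. For binary realizable data and fixed delays, the minimax number of mistakes in $T$ rounds is bounded, linear, or $\tilde\Theta(T^{(\sqrt5-1)/2})$. The last case holds exactly for classes of finite VC dimension and infinite Littlestone dimension. For agnostic linear classification in at least polylogarithmic dimension, the optimal exponent is $1/\sqrt2$. For such classifiers we also determine the full dependence on the feedback delay, which has infinitely many regimes. Finally, if the attacker can combine two past models, the realizable exponent rises to $2/3$.**

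## I. Introduction

This paper studies online classification of data that are manipulated in response to an outdated copy of the classifier. The setting comes from Li, Liang, and Tizghadam [1]. They call a data generator *clairvoyant* if it sees the current model, and *non-clairvoyant* if it sees the model of $\xi\ge1$ rounds earlier. The classifier receives each true label up to $\tau$ rounds late.

Their motivating example is network flow classification. An application disguises its traffic to obtain a higher priority, but it must first reverse-engineer the classifier. The operator can discover the true class of a flow, but only through slow inspection. In [1], the two kinds of generators receive regret bounds of the same order for linear models with convex costs, and non-linear models are left open. We ask what the attacker's delay is worth to the classifier, and we measure it in classification errors.

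Three difficulties arise. First, the attack may depend discontinuously on the model, so every retrained model can provoke a distribution never seen before. Second, the classifier cannot simulate the attack. It sees the attack on a model only by deploying that model. Third, worst-case online learning requires finite Littlestone dimension, which even linear classifiers lack.

Our starting point is that an arms race against a late attacker can be replayed. Suppose that $g_2$ was trained against the attack on $g_1$, that $g_3$ was trained against the attack on $g_2$, and so on. Deploying $g_1,g_2,g_3,\dots$ again keeps the classifier one step ahead. We use such replays recursively to collect their own training data, and we prove that this recursion is optimal. Our contributions are as follows.

- We give an algorithm, `NESTED-REPLAY`, for any class of VC dimension $d$. For short delays, it makes $\tilde O(d^{1-\alpha}T^{\alpha})$ mistakes on realizable data, where $\alpha=(\sqrt5-1)/2$. On agnostic data, the same bound with $\alpha=1/\sqrt2$ holds for its regret to the best robust model (Theorem 1).
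- We prove matching lower bounds, which hold for randomized and improper learners (Theorem 2). The golden-ratio exponent is optimal for *every* binary class of finite VC dimension and infinite Littlestone dimension (Corollary 1).
- We determine the price of feedback delay (Corollary 2). Ignoring the dimension, the realizable exponent is unchanged up to $\tau=T^{0.381\ldots}$. It then follows infinitely many linear pieces, given by Fibonacci numbers.
- We extend learnability to generators with any finite memory. Their optimal realizable exponent is $2/3$ (Theorem 4).

TABLE I: Minimax regret for finite VC dimension, infinite Littlestone dimension, and fixed delays, up to logarithmic factors

| Generator responds to | Realizable | Agnostic |
|---|---|---|
| The current model (Sec. IV-B) | $T$ | $T$ |
| One past model (Sec. IV-A) | $T^{0.618\ldots}$ | at most $T^{0.707\ldots}$; tight for linear models with $\log^4T$ features |
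| Two or more past models (Sec. V) | $T^{2/3}$ | at most $T^{3/4}$ |

Sec. II reviews related work, and Sec. III gives the model. Sec. IV contains the main algorithm and the lower bounds. Sec. V treats longer memory, Sec. VI returns to flow classification, and Sec. VII concludes.

## II. Related Work

### A. Robust Online Learning

Li et al. [1] prove $O(\sqrt{(1+\tau)T})$ regret for convex costs under static delay. They allow arbitrary data sequences, whereas we assume a stationary population. In return, we handle the zero-one loss, general model classes, and unknown attacks.

Closest to our model, Montasser, Hanneke, and Srebro [2] study a stationary, possibly imperfect attacker that sees the predictor it attacks. Their guarantee for this attacker depends on the Littlestone dimension [3]. Shao, Xie, and Yang [4] study strategic agents that respond to past classifiers. Their agents arrive adversarially, their bounds again use the Littlestone dimension, and staleness hurts their learner. Our attack map is the distribution map of performative prediction [5], applied with a lag. Farina and Perdomo [6] handle arbitrary maps of this kind, given a no-regret algorithm for the class. No such algorithm exists for the classes in Table I.

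Finite VC dimension is known to suffice for online learning in several other settings. These include smooth or suitably constrained data distributions [7], [8], features known in advance [9], and a labeled preview [10]. We restrict only what the adversary remembers. To our knowledge, neither learnability nor the rates under this restriction were known.

### B. Switching among Models

Moving target defenses such as [11] randomize over a fixed set of models. Training each model in a sequence on the distribution induced by its predecessors is the *forward training* of Ross and Bagnell [12], and the simple algorithm of Sec. V is an online version of it. The recursive construction of Sec. IV and the multi-scale lower bounds are our main technical contributions.

Splitting time into residue classes goes back to Weinberger and Ordentlich [13]. Our hard instances borrow the idea of a hidden progress index from optimization lower bounds [14]. The use of a leading differing digit in Sec. V is inspired by the stepping-up construction in Ramsey theory [15].

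## III. System Model and Problem Formulation

### A. Online Classification Model

Let $\mathcal H$ be a class of models, each mapping a feature space $\mathcal X$ to $\{1,\dots,K\}$. In round $t=1,\dots,T$, the learner commits to a model $h_t$, and then a sample $(\hat x_t,y_t)$ arrives. For a distribution $D$, let $\mathrm{err}(h,D)=\Pr_{(x,y)\sim D}[h(x)\ne y]$.

Let $d$ be the VC dimension of the error sets $\{(x,y):h(x)\neq y\}$, $h\in\mathcal H$. For $K=2$, it equals the VC dimension of $\mathcal H$. We assume $T\ge4$ and the usual measurability conditions. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log T$.

### B. Feature Manipulation

In each round, a clean sample and its generator are drawn from a fixed unknown population. A normal generator leaves the sample unchanged. A malicious one manipulates it by any randomized procedure that depends on the model $g$ it has observed.

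We write $\Psi(g)$ for the resulting distribution of $(\hat x,y)$, and we allow $\Psi$ to be an *arbitrary* map. For a distribution $\mu$ over models, $\Psi(\mu)$ denotes the corresponding mixture.

### C. Clairvoyant and Non-Clairvoyant Data Generators

Given the past and $h_t$, the sample of round $t$ is drawn from $\Psi(h_{t-\xi})$. For $t\le0$, we set $h_t=h_0$, a fixed model in $\mathcal H$. The generators are clairvoyant if $\xi=0$ and non-clairvoyant if $\xi\ge1$.

### D. Delayed Feedback

The learner sees $\hat x_t$ immediately and $y_t$ at the end of round $t+\tau_t$. The delays $\tau_t\in\{0,\dots,\tau\}$ are unknown and fixed in advance. The learner knows $T$, $\xi$, and $\tau$. We write $\Lambda=\xi+\tau$ and assume $\Lambda\le T$.

### E. Robust Online Learning Problem Formulation

We compare the learner with the model that best withstands all attacks of the population:

$$\mathrm{OPT}=\inf_{h\in\mathcal H}\sup_{g\in\mathcal H}\mathrm{err}(h,\Psi(g)),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Pr[h_t(\hat x_t)\ne y_t]-T\cdot\mathrm{OPT}.$$

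The map $\Psi$ is *realizable* if some $h^*\in\mathcal H$ has zero error on every $\Psi(g)$. The regret is then the expected number of mistakes. We set $s=1$ for the realizable problem and $s=2$ for the general, or *agnostic*, problem.

## IV. Robust Online Classification with Delayed Feedback

We first define the rate that appears in both the upper and the lower bounds. For $N\geq1$ and $r>0$, let

$$k_0=N/r,\qquad P_i=k_0k_1\cdots k_i,\qquad k_{i+1}=P_i\,k_i^s/r. \tag{1}$$

Dividing consecutive terms gives

$$k_{i+2}/k_{i+1}=k_{i+1}\,(k_{i+1}/k_i)^s. \tag{2}$$

By induction, $P_i=N^{a_i}/r^{b_i}$. Here $a_{-1}=b_{-1}=0$ and $a_0=b_0=1$, and both $a_i$ and $b_i+1$ satisfy $u_{i+1}=(s+2)u_i-su_{i-1}$. Both are strictly increasing integer sequences. For $S\ge1$, define

$$\rho_s(N,S)=\sup_{i\ge0}\,(N^{a_i}/S)^{1/b_i}.$$

This is the least $r$ for which $P_i\le S$ for all $i$. Let $\alpha_1=(\sqrt5-1)/2$ and $\alpha_2=1/\sqrt2$.

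**Lemma 1.** *We have $N^{\alpha_s}\le\rho_s(N,S)\le N$. If $S\ge N^{\alpha_s}$, then $\rho_s(N,S)=N^{\alpha_s}$.*

*Proof.* The number $\lambda=2-1/\alpha_s\in(0,1)$ solves $\lambda^2=(s+2)\lambda-s$. Checking $i=-1$ and $i=0$ therefore gives $\alpha_s(b_i+1)-a_i=\alpha_s\lambda^{i+1}$ for all $i$. Hence $a_i/b_i\to\alpha_s$, $a_i\le b_i$, and $a_i-\alpha_s\le\alpha_sb_i$. These give the three claims. □

For example, when $s=1$, both $a_i$ and $b_i+1$ are Fibonacci numbers, and

$$\rho_1(T,T/\Lambda)=\sup\big\{\Lambda,\ (T^2\Lambda)^{1/4},\ (T^7\Lambda)^{1/12},\ (T^{20}\Lambda)^{1/33},\ \dots\big\}. \tag{3}$$

### A. Non-Clairvoyant Malicious Data Generators

#### 1) Algorithm Design

To see the idea, take $d=\xi=s=1$. Consider $k$ models, each trained on $k$ samples of the attack on its predecessor. Cycling through them has error rate about $1/k$. If $n$ samples can be collected with $n^\alpha$ mistakes, the total cost is about $k^{1+\alpha}+T/k$, which is $T^{(1+\alpha)/(2+\alpha)}$ for the best $k$.

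Cycling is itself a cheap way to collect samples, from the attack on a random model of the cycle. The construction can therefore be nested. The resulting exponents $1,\frac23,\frac58,\frac{13}{21},\dots$ converge to $\alpha_1$.

*Parameters.* Use (1) with $N=T/d$, $S=T/\Lambda$, and $r=\rho_s(N,S)$. Let $L$ be the first index with $k_L<2$. Since all $P_i\le S$, we have $L\le\log_2T$. For $i<L$, let

$$\kappa_i=\lfloor k_i\rfloor,\qquad n_i=\lceil Cd\,k_i^s\ln T\rceil,$$

where $C$ is a large absolute constant. Let $\kappa_L=1$.

*Chains.* A *link* is a distribution over $\mathcal H$, and a *chain* is a list of links. To play a link is to deploy a fresh random model from it. A *thread* is a residue class of rounds modulo $\xi$. A *pass* plays the links of a chain in consecutive rounds of one thread. The *responses* to a pass are the samples that arrive $\xi$ rounds after each of its rounds.

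*Fitting.* The learner stores labeled batches $\mathcal B$, each with a tolerance $\varepsilon_{\mathcal B}$. If $s=1$, the procedure `FIT` returns a model in $\mathcal H$ consistent with all stored batches. If $s=2$, it returns a minimizer of $\max_{\mathcal B}\{\widehat{\mathrm{err}}_{\mathcal B}(h)-\varepsilon_{\mathcal B}\}$, where $\widehat{\mathrm{err}}$ denotes empirical error. With no stored batch, it returns $h_0$.

**Algorithm 1: `NESTED-REPLAY`.** Call `BUILD`$(0)$, where `BUILD`$(i)$ is as follows.

1. If $i=L$, return the one-link chain concentrated on the output of `FIT`.
2. Let $\mathcal C$ be the empty chain. Repeat $\kappa_i$ times:
   - Set $\mathcal C'=$ `BUILD`$(i+1)$.
   - Request $\lceil n_i/\kappa_{i+1}\rceil$ passes of $\mathcal C'$, and wait for the labels of all their responses.
   - Store these responses as a *depth-$i$ batch* with tolerance $1/k_i$.
   - Append to $\mathcal C$ the uniform mixture of the links of $\mathcal C'$.
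3. Return $\mathcal C$, which we call a *depth-$i$ chain*.

The growing list $\mathcal C$ of `BUILD`$(0)$ is the *main chain*. In each round, the current thread continues its unfinished pass, if it has one. Otherwise it starts a requested pass, if one is left. Otherwise it *idles*.

An idle thread plays link $j+1$ of the main chain if it idled on link $j$ in its previous round and link $j+1$ exists. In all other cases it *restarts*: it plays link 1, or $h_0$ if the main chain is empty. After `BUILD`$(0)$ returns, all threads idle.

#### 2) Performance Analysis

**Theorem 1.** *Let $\xi\ge1$ and $1\le d\le T$. For every $\Psi$, assumed realizable if $s=1$, `NESTED-REPLAY` deploys only models in $\mathcal H$ and satisfies*

$$\mathrm{Reg}(T)=O\big(d\,\rho_s(T/d,\,T/\Lambda)\log^3T\big).$$

*In particular, $\mathrm{Reg}(T)=\tilde O(d^{1-\alpha_s}T^{\alpha_s})$ whenever $\Lambda\le d^{\alpha_s}T^{1-\alpha_s}$.*

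*Proof.* If $L=0$, then $dr>T/2$ and the bound is trivial. Let $L\ge1$. If $k_{i+1}\ge k_i$ for some $i<L$, then by (2) the sequence never decreases again, which contradicts the boundedness of the $P_i$. Together with (1), this gives, for $i<L$,

$$k_{i+1}<k_i\le T,\qquad P_i<r,\qquad P_in_i=O(dr\,k_{i+1}\log T). \tag{4}$$

*Distribution of the samples.* The link played in each round is a function of the earlier samples, because the algorithm never inspects which model was drawn from a link. The draw in round $t-\xi$ affects no sample before round $t$. Hence, given the earlier samples, the sample of round $t$ is independent of $h_t$ and has law $\Psi(\mu)$, where $\mu$ is the link of round $t-\xi$.

The schedule of a batch is fixed when the batch is requested. Its samples are therefore conditionally independent. Their average law is $\Psi(\mu_{\mathcal B})$, where $\mu_{\mathcal B}$ is the link appended after the batch.

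Call a batch with tolerance $\varepsilon$ *good* if the following holds.

- For $s=1$: every $h\in\mathcal H$ consistent with the batch has error at most $\varepsilon$ under its average law.
- For $s=2$: for every $h\in\mathcal H$, that error is within $\varepsilon$ of the empirical error.

We use the classical inequalities of [16], [17] in the following form.

**Lemma 2.** *If $n\varepsilon^s\ge8$, a batch of $n$ independent samples fails to be good with probability at most $4(2n+1)^de^{-n\varepsilon^s/8}$.*

*Proof.* The standard argument does not need identical distributions. Draw an independent copy of each sample. By Chebyshev's inequality, the failure probability is at most twice the probability of the following event: some $h$ has empirical errors on the two batches that differ by at least $\varepsilon/2$, the first being zero if $s=1$.

Now swap each sample with its copy at random. There are at most $(2n+1)^d$ error patterns. Each produces the event with probability at most $2^{-n\varepsilon/2}$ if $s=1$, and at most $2e^{-n\varepsilon^2/8}$ if $s=2$. □

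A depth-$i$ batch has between $n_i$ and $2n_i$ samples, so for large $C$ it is bad with probability at most $T^{-2}$. At most $T$ batches are requested. Bad batches thus add at most 1 to the regret.

While all stored batches are good, the output $h$ of `FIT` satisfies

$$\mathrm{err}(h,\Psi(\mu_{\mathcal B}))\le\mathrm{OPT}+2\varepsilon_{\mathcal B}\quad\text{for every stored }\mathcal B.$$

For $s=2$, this holds because the minimum found by `FIT` is at most $\mathrm{OPT}$.

Every model in link $j+1$ of a chain is fitted after the batch of link $j$ is stored. Therefore, **a round that advances one link along a depth-$i$ chain has expected error at most $\mathrm{OPT}+2/k_i$.** We charge 1 for every other round.

*Cost of passes.* A pass costs at most $1+2\kappa_{i+1}/k_{i+1}\le3$ if $i+1<L$, and at most 1 if $i+1=L$. We add 1 for a possible restart after it. There are at most $P_i$ batches of depth $i$, and $\kappa_{i+1}\ge k_{i+1}/2$. By (4), the number of passes is at most

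$$\sum_{i<L}P_i\,(2n_i/k_{i+1}+1)=O(dr\log^2T).$$

*Cost of idling.* Advances along the main chain cost at most $2T/k_0=2dr$ in total. It remains to count the other restarts.

Let $T_j$ be the number of rounds in which the main chain has $j$ links. A depth-$i$ batch with $Q$ passes takes at most

$$\lceil Q/\xi\rceil\kappa_{i+1}\xi+\Lambda\le n_i+3\kappa_{i+1}\Lambda$$

rounds. One main link requires at most $P_i/k_0$ such batches. Since $P_i\kappa_{i+1}\le S$ and $S\Lambda/k_0=dr$, (4) gives, for $j<\kappa_0$,

$$T_j\le\sum_{i<L}\frac{P_i}{k_0}(n_i+3\kappa_{i+1}\Lambda)=O(dr\log^2T).$$

At most $2T_0$ restarts occur in a round with an empty main chain, or in the next round of the same thread. Each remaining restart follows a sweep through all $j$ current links. Charge $1/j$ to each round of that sweep. Every round is charged at most once, and the main chain had at most $j$ links in that round. These restarts therefore number at most

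$$\sum_{j=1}^{\kappa_0-1}\frac{T_j}{j}+\frac{T}{\kappa_0}=O(dr\log^3T).$$

Adding the costs proves the first claim. The second follows from Lemma 1. □

#### 3) Matching Lower Bounds

Let $K=2$. Consider complete binary trees whose internal nodes are points of $\mathcal X$, with outgoing edges labeled 1 and 2. We say that $\mathcal H$ *contains $q$ independent trees* if, for every depth, there are $q$ such trees with the following property. For any choice of one root-to-leaf path in each tree, some $h\in\mathcal H$ labels every internal node on these paths by the edge taken.

For $q=1$, this is the definition of infinite Littlestone dimension. Linear classifiers on $\mathbb R^M$ contain $M-1$ independent trees (Sec. VI).

**Theorem 2.** *Suppose that $\mathcal H$ contains $q$ independent trees, $1\le q\le T$, and let $\xi\ge1$. Consider any learner, possibly randomized and using models outside $\mathcal H$.*

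*(a) Even if $\tau=0$, there is a realizable $\Psi$ with*

$$\mathrm{Reg}(T)\ge\frac{q^{1-\alpha_1}T^{\alpha_1}}{640\,(2+\xi/q)}-q.$$

*(b) Let $s\in\{1,2\}$ and $\tau_t\equiv\tau$. Suppose that $c=\lfloor q/(C_0\ln^3T)\rfloor\ge1$, where $C_0$ is an absolute constant. There is a $\Psi$, realizable if $s=1$, with*

$$\mathrm{Reg}(T)\ge\frac{c\,\rho_s(T/c,\,T/\Lambda)}{640\,(2+\log_2T+\xi/c)}-c.$$

The attacker reads from the stale model how far along a hidden path the learner has progressed. It then attacks just beyond that point, at several scales at once.

*Proof.* We prove both parts together. In (a), let $c=q$, $s=1$, $\tau=0$, and $S=T$. In (b), let $S=T/\Lambda$. Use (1) with $N=T/c$ and $r=\rho_s(N,S)/4$.

*Step 1: Scales.* First consider (1) with $2r$ in place of $r$. Then $k_0>1$, and there is a first index $I$ with $P_I>S$. By (2), once the sequence $k_i$ drops to 1 or below, it stays there. Hence $k_i>1$ for all $i\le I$.

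Halving $2r$ at least doubles every $k_i$, because $b_i-b_{i-1}\ge1$. At $r$, we therefore have $P_I>S$ and $k_i\ge2$ for all $i\le I$. Let $L\le I$ be the first index with

$$P_L\ge\min\{S,r/2\}. \tag{5}$$

Then $L\le\log_2T$. For $s=1$ and $i<L$, (1) gives $k_{i+1}<k_i/2$, so $\sum_{i<L}1/k_i\le1/2$.

Each *level* $i\in\{0,\dots,L\}$ has a probability $w_i$ and a label bias $\epsilon_i$.

- If $s=1$, let all $\epsilon_i=1$. Let $w_i=1/k_i$ for $i<L$, and let $w_L$ be the remaining mass. Put $\theta=1/2$.
- If $s=2$, let all $w_i=1/(L+1)$. Let $\epsilon_i=1/k_i$ for $i<L$, and let $\epsilon_L=1$. Put $\theta=1/(L+1)$.

With $\nu_i=\lceil\epsilon_i^{-2}\rceil$, both cases satisfy

$$w_i\epsilon_i\ge\theta/k_i\ \ (i\le L),\qquad w_L\epsilon_L\ge\theta,\qquad w_i/\nu_i\le k_i^{-s}\ \ (i<L). \tag{6}$$

*Step 2: The generator.* Choose a uniformly random path in each of $q$ sufficiently deep trees, and let $h^*\in\mathcal H$ agree with these paths. We build $c$ copies of the following structure on disjoint sets of trees.

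Let $W=T+2$. For each level $i$ and each positive multiple $p\le(T+1)W^L$ of $W^{L-i}$, there is a *block* $(i,p)$ at *position* $p$. It consists of $B=\lceil C_1\ln^2T\rceil$ nodes on the chosen paths, where $C_1$ is a large constant.

- In (a), a copy uses one tree. Its blocks are consecutive segments of the path, in order of position.
- In (b), a copy uses $B$ trees for each level. Block $(i,p)$ contains the $(p/W^{L-i})$-th node of each of the $B$ paths of level $i$. For large $C_0$, there are enough trees.

A model *knows* a block if it disagrees with $h^*$ on fewer than $B/4$ of its nodes. Its *progress* $j(g)$ in a copy is the largest position $p\le TW^L$ at which it knows a block, or 0 if there is none. Let $\mathrm{nx}_i(j)$ be the least multiple of $W^{L-i}$ greater than $j$.

To sample from $\Psi(g)$, choose a uniform copy, a level $i$ with probability $w_i$, and a uniform node of block $(i,\mathrm{nx}_i(j(g)))$. Its label agrees with $h^*$ with probability $(1+\epsilon_i)/2$.

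Once the paths are chosen, $\Psi$ is a fixed map, so it suffices to bound the regret averaged over the paths. The model $h^*$ is Bayes optimal for every $\Psi(g)$ and has the same error on all of them. This common error is $\mathrm{OPT}$.

*Step 3: The learner cannot guess ahead.* In each copy, define the *frontier* $F_t$ as the largest position of a block $(i,p)$ sampled at least $\nu_i$ times by round $t$. Let $F_t=0$ if there is none.

In the *ideal game*, the generator replaces $j(h_t)$ by $j_t$, the largest position $p\le F_{t-\tau-1}$ at which $h_t$ knows a block (0 if there is none).

**Lemma 3.** *In the ideal game, with probability at least $1-1/T$, no $h_t$ with $0\le t\le T$ knows a block at a position beyond $F_{t-\tau-1}$, in any copy.*

*Proof.* Fix a block $\beta=(i,p)$. Modify the game so that the labels of the first $\nu_i-1$ samples from $\beta$ are fair coins. Fix all randomness except the $B$ edge choices at the nodes of $\beta$.

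We claim, by induction on $t$, that $h_t$ does not depend on these choices as long as $F_{t-\tau-1}<p$. The progress values up to round $t$ involve only blocks at positions below $p$. In (a), all earlier samples also come from such blocks. In (b), the nodes of a sampled block $(i',\mathrm{nx}_{i'}(j))$ depend only on edge choices at positions at most $j<p$. Moreover, fewer than $\nu_i$ labels from $\beta$ have arrived, and these are coins. This proves the claim.

The number of errors of such an $h_t$ on $\beta$ is therefore $\mathrm{Bin}(B,\frac12)$. By Hoeffding's inequality, $\beta$ is known prematurely with probability at most $(T+1)e^{-B/8}$ in the modified game.

The likelihood ratio of the ideal game to the modified game is a product of at most $\nu_i-1$ factors $1\pm\epsilon_i$. Its second moment is at most $(1+\epsilon_i^2)^{\nu_i-1}\le e$. By the Cauchy–Schwarz inequality, the probability in the ideal game is at most $(e(T+1)e^{-B/8})^{1/2}$. A union bound over the $e^{O(\ln^2T)}$ blocks completes the proof. □

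The real and ideal games can be coupled to coincide on the event of Lemma 3. For a copy in the ideal game, let

$$Y_i=\#\{1\le t\le T:\ j_t<\mathrm{nx}_i(j_{t-\xi})\},\qquad U=\sum_{i=0}^Lw_i\epsilon_i\,\mathbb EY_i.$$

On that event, in each round counted by $Y_i$, the model $h_t$ does not know the level-$i$ block under attack. This adds at least $w_i\epsilon_i/(4c)$ to its excess error. Excess errors are always nonnegative. Fixing the copy with the smallest $U$, we obtain

$$\mathrm{Reg}(T)\ge(U-1)/4. \tag{7}$$

Define $\zeta$ by $\zeta cr=U/\theta+\xi+\xi U/c$. We will show that $\zeta\ge1/40$. Suppose instead that $\zeta<1/40$.

*Step 4: Jumps and runs.* Write positions in base $W$, with digit $i$ having place value $W^{L-i}$. A *level-$i$ cell* is an interval $[aW^{L-i},(a+1)W^{L-i})$ with $a$ an integer. Call $j_{t-\xi}$ the *source* of round $t$.

A *level-$i$ jump* is an increase of the frontier caused by a level-$i$ sample. The source is at most $F_{t-1}$, so the frontier moves to $\mathrm{nx}_i(F_{t-1})$. This increments digit $i$ and clears the less significant digits. No carry occurs, because there are at most $T$ jumps.

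Let $J_i$ count the level-$i$ jumps, and let $J=\sum_iJ_i$. Each level-$i$ jump uses its own $\nu_i$ samples, all drawn in rounds counted by $Y_i$. Whether a round is counted is determined before its sample is drawn. Hence

$$\mathbb EJ\le\sum_i\frac{w_i}{c\nu_i}\,\mathbb EY_i\le U/c\le r.$$

We also have $J_L\le2S$. This is trivial in (a). In (b), a level-$L$ jump in round $t$ requires $F_{t-1}=j_{t-\xi}\le F_{t-\Lambda-1}$, so such jumps are more than $\Lambda$ rounds apart. By (5),

$$\mathbb EJ_L\le2P_L. \tag{8}$$

Next, cut each thread into *runs*. Rounds $t$ and $t+\xi$ belong to the same run if $j_t>j_{t-\xi}$ and $F_{t+\xi-1}=F_{t-1}$. Along a run, the sources strictly increase and $F_{t-1}$ is constant. The number $Z$ of runs is at most $\xi+Y_L+\xi J$. By (6),

$$\mathbb EZ\le\zeta cr,\qquad \mathbb EY_i\le k_i\,\zeta cr. \tag{9}$$

*Step 5: Induction over the levels.* We show that $\mathbb EJ_i\le2P_i$ for all $i$, starting from (8). Let $i<L$ and $k=\lceil2k_{i+1}\rceil\le3k_{i+1}$.

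Consider first the level-$i$ jumps made when digit $i+1$ of the frontier is at least $k$. Each clears the work of at least $k$ jumps of level $i+1$. There are at most $J_{i+1}/k$ of them.

Call round $t$ *active* if its source lies in the level-$i$ cell of $F_{t-1}$, and digit $i+1$ of $F_{t-1}$ is below $k$. Let $V$ count the active rounds. For every other level-$i$ jump, all $\nu_i$ of its samples were drawn in active rounds. Indeed, the source of each lies in the cell that the jump leaves. The frontier was therefore already in that cell, and its digit $i+1$ was no larger than at the jump. Hence

$$\mathbb EJ_i\le\frac{\mathbb EJ_{i+1}}{k}+\frac{w_i}{c\nu_i}\,\mathbb EV.$$

In a round not counted by $Y_{i+1}$, the thread moves to a later level-$(i+1)$ cell. The sources of the active rounds in one run lie in at most $k$ such cells. Thus $V\le Y_{i+1}+kZ$, and (9) gives $\mathbb EV\le4k_{i+1}\zeta cr$. By (6) and (1),

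$$\mathbb EJ_i\le\frac{2P_{i+1}}{2k_{i+1}}+\frac{4\zeta r\,k_{i+1}}{k_i^s}=(1+4\zeta)P_i\le2P_i.$$

*Step 6: The top level.* All sources lie in the first $J_0+1$ cells of level 0. The same counting gives

$$T\le Y_0+(J_0+1)Z.$$

By Markov's inequality, with positive probability none of $Y_0$, $J_0$, and $Z$ exceeds four times our bound on its mean. Since $k_0cr=T$, it follows that

$$T\le4k_0\zeta cr+4(8k_0+1)\zeta cr\le40\zeta T<T,$$

a contradiction. Thus $\zeta\ge1/40$, which implies

$$U\ge\frac{cr/40}{1/\theta+\xi/c}-c.$$

Substituting this into (7) proves (b). Together with Lemma 1, it also proves (a). □

The generator in (a) can be turned into an evasion attack on i.i.d. clean data. Reserve the first two nodes $x^{(1)},x^{(2)}$ of one path, with labels 1 and 2. Let the clean sample be $(x^{(y)},y)$ with $y$ uniform. The attacker draws $(x',y')\sim\Psi(g)$ and substitutes $x'$ if $y'=y$. A learner facing $\Psi$ can simulate this process, so the lower bound decreases by at most a factor of two.

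**Corollary 1.** *Let $K=2$, and fix $\xi\ge1$ and $\tau\ge0$. The minimax expected number of mistakes over realizable $\Psi$ is*

- *$O(1)$, if $\mathcal H$ has finite Littlestone dimension;*
- *$\tilde\Theta(T^{(\sqrt5-1)/2})$, if $\mathcal H$ has infinite Littlestone dimension and finite VC dimension;*
- *$\Theta(T)$, if $\mathcal H$ has infinite VC dimension.*

*Proof.* Littlestone's algorithm [3] makes at most as many mistakes as the Littlestone dimension. Interleaving $\tau+1$ copies of it gives the first case. The second follows from Theorems 1 and 2(a). For the third, let $\Psi$ be constant and uniform on $2T$ shattered points with random labels. Each sample is new with probability at least $1/2$, which forces $T/4$ expected mistakes. □

### B. Clairvoyant Malicious Data Generators

For contrast, we record a variant of Littlestone's lower bound (see also [2]). It shows that the attacker's delay is necessary in Theorem 1.

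**Theorem 3.** *Let $K=2$ and $\xi=0$, and let $\mathcal H$ have infinite Littlestone dimension. For every learner, some realizable $\Psi$ forces $\mathrm{Reg}(T)\ge(T-1)/4$.*

*Proof.* Use Steps 2 and 3 of part (a) above with $c=1$, $L=0$, and $w_0=\epsilon_0=1$. These steps do not require $\xi\ge1$. Since $j_t<\mathrm{nx}_0(j_t)$ in every round, we have $U=T$, and (7) applies. □

## V. Extension to Generators with Longer Memory

We now draw the sample of round $t$ from $D_t=\Psi(h_{t-m},\dots,h_{t-1})$. This covers attacks on averages or ensembles of recent models. It also covers populations with unknown and different lags between 1 and $m$. The benchmark $\mathrm{OPT}$ and realizability are defined as before, with windows of $m$ models in place of $g$.

### A. Algorithm Design

**Algorithm 2: `REPLAY`.** Let $k=\lceil(T/d)^{1/(s+2)}\rceil$ and $n=\lceil Cd\,k^s\ln T\rceil$. In stage $j=1,\dots,k+1$, repeat the following pass:

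$$\underbrace{h_0,\dots,h_0}_{m\text{ times}},\ g_1,\dots,g_{j-1},\ h_0 .$$

For $j\le k$, collect the sample in the last round of each of the first $n$ passes. Once their labels have arrived, let $g_j\in\mathcal H$ minimize the error on them, and begin the next stage after the current pass. Stage $k+1$ lasts until round $T$.

### B. Performance Analysis

**Theorem 4.** *(a) Let $1\le d\le T$. For every $\Psi$ with memory $m$, realizable if $s=1$, `REPLAY` satisfies*

$$\mathrm{Reg}(T)=O\Big(m\big(d^{\frac1{s+2}}T^{\frac{s+1}{s+2}}+\tau\big)\log T\Big).$$

*This holds even if $T\cdot\mathrm{OPT}$ is replaced by the stronger benchmark $\mathbb E\sum_t\inf_{h\in\mathcal H}\mathrm{err}(h,D_t)$.*

*(b) Let $K=2$, $m\ge2$, and $\tau=0$, and let $\mathcal H$ have infinite Littlestone dimension. For every learner, some realizable $\Psi$ forces $\mathrm{Reg}(T)=\Omega(T^{2/3}/\log\log T)$.*

*Proof of (a).* Whenever $g_j$ is deployed, the preceding $m$ models are the same as when its training samples were drawn. By Lemma 2, with probability at least $1-1/T$, every $g_j$ is within $2/k$ of optimal on that distribution. Each pass has $m+1$ other rounds. The number of passes is at most $\sum_{j\le k}(n+1+\tau/j)+T/k+1$. Substituting $k$ and $n$ gives the bound. □

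*Proof of (b).* Let $T$ be large, and put $\gamma=\lceil\log_2\log_2T\rceil$, $\pi=T^{-1/3}$, and $W=T+2$. Along a random path in one tree, place one noiseless block at each position $1,\dots,W^{T+\gamma+1}$. Define progress as before, excluding the last position.

Let $\mathrm{up}_\ell(a)$ be the least multiple of $W^\ell$ greater than $a$. Let $\delta(a,b)$ be the largest $\ell$ with $\mathrm{up}_\ell(a)\le b$, or 0 if $b\le a$. Suppose that $h_{t-2}$ and $h_{t-1}$ have progress $a$ and $b$, and let $\delta=\delta(a,b)$. The generator samples from

- the *common* block, at $\mathrm{up}_{\max\{\delta-\gamma,0\}}(b)$, with probability $1-\pi$;
- the *rare* block, at $\mathrm{up}_{\delta+1}(b)$, with probability $\pi$.

Start the frontier at $F_0=W^\gamma$. For a sufficiently large block size, the proof of Lemma 3 applies unchanged. We may thus work in the ideal game, where $j_t\le F_{t-1}$.

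Call round $t$ a *fault* if $j_t$ is below the common block, and a *slip* if it is below the rare block. Every fault is a slip. Let $X$ and $Y$ count faults and slips, and put $U=\mathbb EX+\pi\,\mathbb EY$. As in (7), $\mathrm{Reg}(T)\ge U/8-1$. The number $J$ of jumps satisfies $\mathbb EJ\le U$.

In this proof, digit $\ell$ has place value $W^\ell$. Let $H_t\ge\gamma$ be the index of the leading digit of $F_t$, and let $\delta_t=\delta(j_{t-2},j_{t-1})\le H_{t-1}$. The increment $\delta_{t+1}-\delta_t$ is at least 1 if round $t$ is not a slip, at least $-\gamma$ if it is not a fault, and always at least $-H_T$. Summing over $t$ gives

$$T\le(\gamma+1)Y+(X+1)H_T. \tag{10}$$

We next bound $H_T$. A jump in round $t$ that increments digit $\ell$ has *rank* $\ell-H_{t-1}+\gamma$. Let $J_i$ count the jumps of rank $i$, so that $H_T=\gamma+J_{\gamma+1}$. Cut the rounds into runs after every fault and every jump. There are at most $Z=1+X+J$ runs, and $\mathbb EZ\le1+2U$.

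Fix $1\le i\le\gamma+1$ and an integer $k\ge1$, and write $\ell=H_{t-1}-\gamma+i$. Consider a rank-$i$ jump made when digit $\ell-1$ of the frontier exceeds $k$. It clears the work of at least $k$ jumps of rank $i-1$, because every change of $H_t$ leaves a leading 1 followed by zeros. There are at most $J_{i-1}/k$ such jumps.

The common block produces only jumps of rank at most 0. Every other rank-$i$ jump therefore draws the rare block in a round with three properties:

- $\delta_t=\ell-1$;
- $j_{t-1}$ and $F_{t-1}$ lie in the same cell of length $W^\ell$;
- digit $\ell-1$ of $F_{t-1}$ is at most $k$.

Within a run, the frontier is constant and the sources $j_{t-1}$ increase. A source with $\delta_t=\ell-1$ lies in a later cell of length $W^{\ell-1}$ than all earlier sources of the run. Each run thus contains at most $k+1$ rounds with the three properties, and

$$\mathbb EJ_i\le\mathbb EJ_{i-1}/k+\pi(k+1)\,\mathbb EZ.$$

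Let $v_i=\max\{1,\mathbb EJ_i/(\pi\mathbb EZ)\}$. Taking $k=\lceil\sqrt{v_{i-1}}\rceil$ gives $v_i\le4\sqrt{v_{i-1}}$. Since $v_0\le1/\pi\le T$, we obtain $v_{\gamma+1}\le32$. Hence $\mathbb EH_T\le\gamma+32\pi(1+2U)$.

Applying Markov's inequality to $Y$, $X+1$, and $H_T$ in (10) yields

$$T\le4(\gamma+1)U/\pi+16(U+1)\big(\gamma+32\pi(1+2U)\big).$$

With $\pi=T^{-1/3}$, this forces $U=\Omega(T^{2/3}/\gamma)$. □

## VI. Application to Network Flow Classification

Suppose that flows are drawn independently from a fixed population, as in the experiments of [1]. A malicious generator may replace the features $x$ by any point of an unknown set $\mathcal U(x)\ni x$. Whatever its preferences and manipulation costs,

$$\mathrm{OPT}\le\inf_{h\in\mathcal H}\Pr_{(x,y)}\big[\exists\,x'\in\mathcal U(x):h(x')\ne y\big].$$

By Theorem 1, the average error against non-clairvoyant generators is asymptotically no worse than this optimal robust error. The classifier needs no clean flows, no attack simulator, and no indication of which flows are malicious. The guarantee covers every class with finite $d$, including ReLU networks of a fixed architecture. For stationary populations, this gives a statistical answer to the question about non-linear classifiers raised in [1].

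For the linear classifiers of [1], with $M$ features and $K$ service classes, we have $d=O(MK\log K)$. In the realizable case with unrestricted weights, `FIT` is a linear feasibility problem, and no margin assumption is needed. For $K=2$, our bounds match jointly in the horizon, the dimension, and the feedback delay.

**Corollary 2.** *Let $K=2$, $\ln^4T\le M\le T^{0.99}$, and $1\le\xi\le M$. For $s\in\{1,2\}$ and every $\tau\le T-\xi$, the minimax regret for linear classifiers on $\mathbb R^M$ is*

$$\tilde\Theta\Big(M\,\rho_s\big(\tfrac TM,\ \tfrac{T}{\xi+\tau}\big)\Big).$$

*Proof.* Here $d=M$, so Theorem 1 gives the upper bound. For $a<M$, the weight vector $(-\vartheta_1,\dots,-\vartheta_{M-1},1)$ assigns the score $v-\vartheta_a$ to the point $e_a+ve_M$. Bisecting the $M-1$ thresholds separately gives $M-1$ independent trees.

Now apply Theorem 2(b). We have $c=\Omega(M/\ln^3T)$, $\xi/c=O(\ln^3T)$, and $\rho_s(T/c,S)\ge\rho_s(T/M,S)\ge T^{0.006}$. The subtracted term $c$ is therefore negligible for large $T$. □

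For example, take realizable traffic with polylogarithmic $M$. By (3), the number of misclassified flows is $\tilde\Theta(T^{0.618\ldots})$ for inspection delays up to $T^{0.381\ldots}$. It is $\tilde\Theta(T^{13/21})$ at $\tau=T^{3/7}$, it is $\tilde\Theta(T^{5/8})$ at $\tau=\sqrt T$, and it is $\tilde\Theta(\tau)$ once $\tau\ge T^{2/3}$.

## VII. Conclusion

Against a stationary attacker, one round of observation delay changes the condition for learnability from finite Littlestone dimension to finite VC dimension. Recursive replay attains the optimal exponents, $(\sqrt5-1)/2$ for realizable data and $1/\sqrt2$ for agnostic data, and the optimal dependence on feedback delay.

Several questions remain open. Our bounds leave logarithmic gaps, and we have not determined the rate when $\xi$ is much larger than the dimension. For longer memory, we have no matching agnostic lower bound, and we have not optimized the dependence on $m$. Finally, `FIT` can be computationally hard for agnostic data or non-linear models, and we have not evaluated the algorithms on traffic traces.
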